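\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\F}{{\mathcal F}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\C}{{\mathcal C}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Ex}{\mathbb E}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\title{A Short Proof of Baxter's Bound\\ for Learning Internal Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baxter's theorem on representation learning says how many tasks, and how many
examples of each, make the empirical loss of a representation a reliable guide
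to its loss on novel tasks. Its proof rests on a uniform convergence theorem
for many tasks at once, and on covering number bounds for products and
compositions of function spaces. It is shown here that neither is needed. Each
training set is regarded as a task in its own right, and one elementary
inequality for ordinary learning is applied twice, once for its tail and once
for its mean. The argument takes under two pages, including the proof of that
inequality. It lowers the leading constant from $32$ to $4$, and it removes the
representation space and the confidence level from the bound on the number of
examples per task.
\end{abstract}

\section{Introduction}

A learner that meets many similar tasks can use them to choose a
\emph{representation} of its inputs, in the hope that later tasks will then be
easy to learn. The natural way to score a candidate representation is to fit
each training set as well as the representation allows and to average the
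losses. This score can mislead for two reasons: only $n$ tasks have been seen,
and each has been fitted to the same $m$ examples on which it is scored. The
main theorem of Baxter's thesis \citep[Theorem~3.8]{B94}, also published in
\citet{B95}, says how large $n$ and $m$ must be for neither effect to matter.
It measures deviations in a \emph{relative} metric, and so includes the fast
rates available when the loss is small. It is restated below as
Theorem~\ref{baxter}.

Baxter's proof, which is used again in \citet{B00}, passes from the score to
the true loss on the $n$ tasks that were sampled. That step has to control the
representation and all $n$ fitted functions simultaneously. It calls for an
$n$-task extension of a theorem of \citet{H92}, built from a Chebyshev
symmetrisation and from permutations and pseudo-metrics on matrices. It also
calls for capacity bounds for compositions, products and diagonal function
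spaces, and for a lemma that carries the result over to infima.

The proof given here passes instead through the \emph{expected score}. The
training sets are independent and identically distributed, so comparing the
score with its expectation is an ordinary learning problem with $n$ examples.
Comparing the expected score with the true loss involves no random event, so it
can be done for one representation and one task at a time. That is an ordinary
learning problem with $m$ examples. No space of $n$-tuples of hypotheses is ever
formed.

This way of dividing the problem is found in \citet{M09} and \citet{MPR16}.
\citet{A24} likewise treat the best empirical loss as a function of a training
set, and \citet{HD22} discuss both possible divisions. The bounds obtained this
way by Maurer and his coauthors are additive, use other measures of complexity,
and do not yield Baxter's theorem; indeed \citet{MPR16} remark that his fast
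rates would be harder to reach by their techniques. The observation that closes
the gap is that a bound in Baxter's metric is a pair of \emph{linear}
inequalities. These survive infima and expectations, and they have exactly the
form of the shifted empirical processes of \citet{W03} and \citet{LM12}. Such
processes are handled by the offset symmetrisation of \citet{LRS15} and
\citet{ZH18}, which is applied to exponential moments in \citet{V21} and
\citet{KRV22}. Lemma~\ref{key} is an instance of that technique, and no novelty
is claimed for the technique itself. The contribution is to combine the two
ideas into a short proof of the whole theorem.

\subsection{Overview of the paper}

Section~\ref{ord} proves the inequality for ordinary learning.
Section~\ref{frame} sets out the representation learning framework, and
Section~\ref{all} completes the proof of Baxter's theorem in a strengthened
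form. The remainder is supplementary. Section~\ref{ntasks} obtains the other
principal bound of the thesis, for $n$ fixed tasks, from the same inequality.
Appendix~\ref{meas} deals with measurability. Appendix~\ref{fund} shows that the
$n$-task theorem on which the original proof relies needs a correction.

\section{Ordinary Learning}
\label{ord}

In this section an exponential moment of the worst deviation between empirical
and true loss is bounded. One calculation then controls both the tail and the
mean of that deviation.

\subsection{Measuring the Deviation}

Following \citet{H92}, for $\nu>0$ and $x,y\ge0$ put
\[
d_\nu(x,y)=\frac{|x-y|}{\nu+x+y}.
\]
The triangle inequality holds for $d_\nu$, because
$d_\nu(x,y)=\tanh\bigl|\frac12\ln(\nu+2x)-\frac12\ln(\nu+2y)\bigr|$ and $\tanh$
is increasing and subadditive on $[0,\infty)$. Clearing the denominator shows
that
\begin{equation}
\label{lin}
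d_\nu(x,y)\le\beta
\quad\Longleftrightarrow\quad
\pm(x-y)-\beta(\nu+x+y)\le0\ \text{ for both signs.}
\end{equation}

\begin{defn}
A set $\cH$ of real functions on a space $W$ is \emph{$(\ep,N)$-coverable} if
for every finite list $w_1,\dots,w_r\in W$, repetitions allowed, there is a set
$\cH_0\subseteq\cH$ of size at most $N$ such that each $h\in\cH$ has an
$h_0\in\cH_0$ with $\frac1r\sum_{i=1}^r|h(w_i)-h_0(w_i)|\le\ep$.
\end{defn}

As in the thesis, sets of functions are required to be \emph{permissible}. This
condition serves only to make suprema measurable (see Appendix~\ref{meas}).

\subsection{Bounding the Deviation}

\begin{lem}
\label{key}
Let $\nu>0$ and $0<\beta<1$, and let $\cH$ be a permissible,
$(\beta\nu/8,N)$-coverable set of functions from $W$ into $[0,1]$. Let
$w_1,\dots,w_k$ be independent random elements of $W$. Write
$\hat h=\frac1k\sum_i h(w_i)$, $\bar h=\Ex\hat h$ and
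\[
\Delta_\pm=\sup_{h\in\cH}
\bigl[\pm(\bar h-\hat h)-\beta(\nu+\bar h+\hat h)\bigr].
\]
Then $\Ex\,e^{2k\beta\Delta_\pm}\le Ne^{-k\beta^2\nu}$ for each sign.
Consequently,
\begin{enumerate}
\item[(a)] $\Pr\{\exists h\in\cH\colon d_\nu(\hat h,\bar h)>\beta\}
\le2Ne^{-k\beta^2\nu}$;
\item[(b)] $\Ex\Delta_\pm\le0$ whenever $k\beta^2\nu\ge\ln N$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $w'_1,\dots,w'_k$ be an independent copy of the sample. For
$\sigma\in\{\pm1\}^k$ put
\[
U_\sigma(h)=\sum_{i=1}^k
\Bigl[\sigma_i\bigl(h(w'_i)-h(w_i)\bigr)-\beta\bigl(h(w'_i)+h(w_i)\bigr)\Bigr],
\qquad
S_\sigma=\sup_{h\in\cH}U_\sigma(h),
\]
and write $U_\pm$ and $S_\pm$ when $\sigma=\pm(1,\dots,1)$. The mean of
$U_\pm(h)$ over the copy is $k[\pm(\bar h-\hat h)-\beta(\bar h+\hat h)]$, so the
mean of $S_\pm$ over the copy is at least $k(\Delta_\pm+\beta\nu)$. Exchanging
$w_i$ with $w'_i$ preserves the joint distribution and has the effect of
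reversing $\sigma_i$, so all the $S_\sigma$ have the same distribution. By
Jensen's inequality, therefore,
\begin{equation}
\label{sym}
e^{2k\beta^2\nu}\,\Ex\,e^{2k\beta\Delta_\pm}
\le\Ex\,e^{2\beta S_\pm}
=\Ex\Bigl[2^{-k}\sum_\sigma e^{2\beta S_\sigma}\Bigr].
\end{equation}

Now fix the $2k$ points and take a cover $\cH_0$ for them. Every value of $h$
enters $U_\sigma(h)$ with a coefficient of modulus at most $2$, so replacing $h$
by $h_0$ changes $U_\sigma(h)$ by at most $2\cdot2k\cdot\beta\nu/8=k\beta\nu/2$.
Hence, for every $\sigma$,
\[
e^{2\beta S_\sigma}\le e^{k\beta^2\nu}\sum_{h\in\cH_0}e^{2\beta U_\sigma(h)}.
\]
For a single $h$, with $a_i=h(w'_i)$ and $b_i=h(w_i)$,
\[
2^{-k}\sum_\sigma e^{2\beta U_\sigma(h)}
=\prod_{i=1}^k\cosh\bigl(2\beta(a_i-b_i)\bigr)\,e^{-2\beta^2(a_i+b_i)}\le1,
\]
since $\cosh x\le e^{x^2/2}$ and $(a-b)^2\le a+b$ for $a,b\in[0,1]$. The right
hand side of \eqref{sym} is thus at most $Ne^{k\beta^2\nu}$, which proves the
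moment bound. By \eqref{lin}, the event in (a) is
$\{\Delta_+>0\}\cup\{\Delta_->0\}$, so (a) follows from Markov's inequality.
Part (b) follows from Jensen's inequality.
\end{proof}

Part (a) is Haussler's inequality with smaller constants; see \citet{BL99} for
an earlier refinement of inequalities of this kind.

\section{Representation Learning}

In this section Baxter's theorem is stated, and then derived by using each part
of Lemma~\ref{key} once.

\subsection{General Framework}
\label{frame}

Let $\F$ be a set of representations $f\colon X\to V$, let $\G$ be a set of
output functions $g\colon V\to A$, and let $l\colon Y\times A\to[0,M]$ be a loss
function. Define $l_g(v,y)=l(y,g(v))$ on $V\times Y$ and
$l_{g\circ f}(x,y)=l_g(f(x),y)$ on $Z=X\times Y$. Denote by $l_\G$ and
$l_{\G\circ f}$ the sets of these functions as $g$ ranges over $\G$.

A \emph{task} is a probability measure $P$ on $Z$, and $\av{h}{P}$ stands for
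$\int h\,dP$. An \emph{environment} is a probability measure $Q$ on the set
$\cP$ of all tasks. An \emph{$(n,m)$ sample} $\z=(z_{ij})$ is formed by drawing
$P_1,\dots,P_n$ independently from $Q$ and then, independently for each $i$,
drawing a row $(z_{i1},\dots,z_{im})$ from $P_i^m$. Let $\hat P_i$ be the
empirical measure of the $i$th row. Note that $\hat P_i$ is itself a member of
$\cP$.

The best loss that $f$ allows on a task $P$ is
\[
l^*_f(P)=\inf_{g\in\G}\av{l_{g\circ f}}{P}.
\]
Put $l^*_\F=\{l^*_f\colon f\in\F\}$, a set of functions on $\cP$. The
\emph{empirical loss} and the \emph{true loss} of $f$ are
\[
E^*_\G(f,\z)=\frac1n\sum_{i=1}^n l^*_f(\hat P_i),
\qquad
E^*_\G(f,Q)=\int_\cP l^*_f(P)\,dQ(P).
\]
The sets $l^*_\F$ and $l_{\G\circ f}$ are taken to be
permissible.\footnote{Permissibility of $l_{\G\circ f}$ is part of the general
measurability criterion of the thesis (see its Lemma~A.2). Baxter's statement of
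the theorem names instead the set $l_{\G^n\circ\overline\F}$ of
Section~\ref{ntasks}. Appendix~\ref{meas} covers that wording as well.}

\begin{defn}
An \emph{$\ep$-cover} of a pseudo-metric space is a subset that comes within
$\ep$ of every point. The \emph{capacity} $\C(\ep,l_\G)$ is the supremum, over
probability measures $R$ on $V\times Y$, of the least size of an $\ep$-cover of
$l_\G$ in $L^1(R)$. The capacity $\C^*_{l_\G}(\ep,\F)$ is the supremum, over
$P\in\cP$, of the least size of an $\ep$-cover of $\F$ under
\[
d^*_P(f,f')=\int_Z\sup_{g\in\G}|l_{g\circ f}-l_{g\circ f'}|\,dP.
\]
\end{defn}

\begin{thm}[Baxter]
\label{baxter}
Let $\nu>0$ and $0<\alpha,\delta,\ep_1,\ep_2<1$ with $\ep_1+\ep_2=\alpha\nu/16$.
Suppose that
\[
n\ge\frac{32M}{\alpha^2\nu}\ln\frac{8\,\C^*_{l_\G}(\alpha\nu/16,\F)}{\delta},
\qquad
m\ge\frac{32M}{\alpha^2\nu}
\Bigl[\ln\C(\ep_1,l_\G)+\frac1n\ln\frac{8\,\C^*_{l_\G}(\ep_2,\F)}{\delta}\Bigr].
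\]
Then every learner $\A$ that maps $(n,m)$ samples into $\F$ satisfies
\[
\Pr\bigl\{d_\nu\bigl(E^*_\G(\A(\z),\z),E^*_\G(\A(\z),Q)\bigr)>\alpha\bigr\}
\le\delta.
\]
\end{thm}

Dividing $l$, $\nu$ and all covering radii by $M$ changes neither the deviations
nor the capacities. Hence $M=1$ is assumed in the lemmas and proofs below.

\subsection{Generalisation on all tasks}
\label{all}

Put $\beta=\alpha/2$ and $\ep=\beta\nu/8=\alpha\nu/16$. The empirical and true
losses will each be compared with the expected empirical loss,
\[
L_m(f)=\Ex\,l^*_f(\hat P_1).
\]

\paragraph{The First Inequality.}
This involves only the number of tasks.

\begin{lem}
\label{first}
For every $m\ge1$,
\[
\Pr\bigl\{\exists f\in\F\colon d_\nu\bigl(E^*_\G(f,\z),L_m(f)\bigr)>\beta\bigr\}
\le2\,\C^*_{l_\G}(\ep,\F)\,e^{-n\beta^2\nu}.
\]
\end{lem}

\begin{proof}
For any task $P$,
\[
|l^*_f(P)-l^*_{f'}(P)|
\le\sup_{g\in\G}\bigl|\av{l_{g\circ f}-l_{g\circ f'}}{P}\bigr|\le d^*_P(f,f').
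\]
The average of the right hand side over any finite list of tasks is
$d^*_{\bar P}(f,f')$, where $\bar P$ is the average of the tasks. Hence $l^*_\F$
is $(\ep,\C^*_{l_\G}(\ep,\F))$-coverable. Apply Lemma~\ref{key}(a) to $l^*_\F$
and the independent, identically distributed points $\hat P_1,\dots,\hat P_n$ of
$\cP$.
\end{proof}

\paragraph{The Second Inequality.}
This involves only the number of examples per task.

\begin{lem}
\label{second}
If $m\beta^2\nu\ge\ln\C(\ep,l_\G)$, then
$d_\nu\bigl(L_m(f),E^*_\G(f,Q)\bigr)\le\beta$ for every $f\in\F$.
\end{lem}

\begin{proof}
Fix $f$ and a task $P$, and let $\hat P$ be the empirical measure of $m$
independent draws from $P$. The values of $l_{g\circ f}$ at points $(x_j,y_j)$
are those of $l_g$ at the points $(f(x_j),y_j)$, so $l_{\G\circ f}$ is
$(\ep,\C(\ep,l_\G))$-coverable. Lemma~\ref{key}(b) applied to this set gives
$\Ex\Delta_+\le0$. By the definition of $\Delta_+$,
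\[
(1-\beta)\av{l_{g\circ f}}{P}
\le(1+\beta)\av{l_{g\circ f}}{\hat P}+\beta\nu+\Delta_+
\qquad\text{for all }g\in\G.
\]
Taking the infimum over $g$ and then the expectation yields
\[
(1-\beta)\,l^*_f(P)\le(1+\beta)\,\Ex\,l^*_f(\hat P)+\beta\nu.
\]
In the other direction,
$\Ex\,l^*_f(\hat P)\le\inf_g\Ex\av{l_{g\circ f}}{\hat P}=l^*_f(P)$. Integrating
both inequalities with respect to $Q$ gives
\[
0\le E^*_\G(f,Q)-L_m(f)\le\beta\bigl(\nu+E^*_\G(f,Q)+L_m(f)\bigr).\qedhere
\]
\end{proof}

\paragraph{Main Bound.}
The two lemmas combine as follows.

\begin{thm}
\label{main}
Let $\nu>0$ and $0<\alpha,\delta<1$. If
\[
n\ge\frac{4M}{\alpha^2\nu}\ln\frac{2\,\C^*_{l_\G}(\alpha\nu/16,\F)}{\delta}
\qquad\text{and}\qquad
m\ge\frac{4M}{\alpha^2\nu}\ln\C(\alpha\nu/16,l_\G),
\]
then
\[
\Pr\bigl\{\exists f\in\F\colon
d_\nu\bigl(E^*_\G(f,\z),E^*_\G(f,Q)\bigr)>\alpha\bigr\}\le\delta.
\]
\end{thm}

\begin{proof}
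By the condition on $n$, the event in Lemma~\ref{first} has probability at most
$\delta$. Outside it, $E^*_\G(f,\z)$ is within $\alpha/2$ of $L_m(f)$ for every
$f$. By the condition on $m$ and Lemma~\ref{second}, $L_m(f)$ is within
$\alpha/2$ of $E^*_\G(f,Q)$. Apply the triangle inequality for $d_\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{baxter}]
Since $\ep_1<\alpha\nu/16$, one has $\C(\ep_1,l_\G)\ge\C(\alpha\nu/16,l_\G)$.
The second term in the bracket is positive. So the conditions of
Theorem~\ref{main} hold, and its conclusion applies in particular to $f=\A(\z)$.
\end{proof}

\subsection{Generalisation on $n$ tasks}
\label{ntasks}

The thesis also bounds the number of examples needed when the $n$ tasks are
fixed and only they are of interest. That bound was not used above, but it too
follows quickly from Lemma~\ref{key}, with leading constant $1$ in place of $8$.
The cover is essentially Baxter's. Let $l_{\G^n\circ\overline\F}$ be the set of
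functions $(z_1,\dots,z_n)\mapsto\frac1n\sum_i l_{g_i\circ f}(z_i)$ with
$f\in\F$ and $g_1,\dots,g_n\in\G$.

\begin{thm}
\label{multi}
Let $l_{\G^n\circ\overline\F}$ be permissible, and let the rows of $\z$ be drawn
from fixed tasks $P_1,\dots,P_n$. Let $\nu,\ep_1,\ep_2>0$ and
$0<\alpha,\delta<1$ with $\ep_1+\ep_2=\alpha\nu/8$. If
\[
m\ge\frac{M}{\alpha^2\nu}
\Bigl[\ln\C(\ep_1,l_\G)+\frac1n\ln\frac{2\,\C^*_{l_\G}(\ep_2,\F)}{\delta}\Bigr],
\]
then with probability at least $1-\delta$, for all $f$ and $g_1,\dots,g_n$,
\[
d_\nu\Bigl(\frac1n\sum_i\av{l_{g_i\circ f}}{\hat P_i},\
\frac1n\sum_i\av{l_{g_i\circ f}}{P_i}\Bigr)\le\alpha.
\]
\end{thm}

\begin{proof}
Consider the functions $(i,z)\mapsto l_{g_i\circ f}(z)$ on
$\{1,\dots,n\}\times Z$. Given a finite list of points $(i,z)$, let $R$ be the
empirical measure of their second coordinates, and choose a smallest
$\ep_2$-cover $\F_0$ of $(\F,d^*_R)$. For each $f_0\in\F_0$ and each $i$, choose
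a smallest $\ep_1$-cover of $l_{\G\circ f_0}$ on the points labelled $i$ (one
function suffices if there are none). Replacing $f$ by a nearby $f_0$ moves a
function by at most $\ep_2$ on average over the list. Replacing each
$l_{g_i\circ f_0}$ by a nearby member of its cover moves it by at most a further
$\ep_1$. The set is therefore $(\alpha\nu/8,N)$-coverable with
$N=\C^*_{l_\G}(\ep_2,\F)\,\C(\ep_1,l_\G)^n$. Apply Lemma~\ref{key}(a), with
$\beta=\alpha$, to the $nm$ independent points $(i,z_{ij})$.
\end{proof}

\subsection{Discussion}

In Theorem~\ref{main} the condition on $m$ does not mention $\F$, $n$ or
$\delta$. The examples within a task are needed only to make the bias of the
empirical loss small, and all of its fluctuation is absorbed by the average over
tasks.

The structure $\G\circ\F$ was used in Section~\ref{all} only to check
coverability. Let $H$ be any family of hypothesis spaces, let $l_\cH$ be the set
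of loss functions of $\cH\in H$, and let $l^*_H$ be the set of functions
$P\mapsto\inf_{h\in\cH}\av{l_h}{P}$. If these sets are permissible, the same
proof gives Theorem~\ref{main} for $H$, with the two capacities replaced by the
$L^1$ capacities
\[
\C(\alpha\nu/16,\,l^*_H)
\qquad\text{and}\qquad
\sup_{\cH\in H}\C(\alpha\nu/16,\,l_\cH).
\]
The extension to such families given in the thesis is discussed in
Appendix~\ref{fund}.

\appendix

\section{Measurability and Permissibility}
\label{meas}

A set of functions is \emph{permissible} if it has the form
$\{u(\cdot,t)\colon t\in T\}$, where $T$ is an analytic subset of a Polish space
and $u$ is jointly measurable. The one fact needed is that the pointwise
supremum or infimum of such a set is measurable for the completion of any
probability measure \citep[Appendix~C]{P84}. All probability spaces are taken to
be complete. As in the thesis, the sampling process and the integrals defining
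$E^*_\G(f,Q)$ and $d^*_P$ are assumed to be well defined. If the event in
Theorem~\ref{baxter} is not measurable, the bound holds for its outer
probability.

In Lemma~\ref{key}, $\hat h$ is jointly measurable in the sample and the index
$t$, so $\bar h$ is measurable in $t$ by Fubini's theorem. Hence $\Delta_\pm$
and $S_\pm$ are measurable. Every other $S_\sigma$ is obtained from $S_+$ by a
measure-preserving exchange of coordinates. The covers enter only through a
pointwise bound and need not be chosen measurably. Thus only the joint
measurability of $\hat h$ is used. It holds in Theorem~\ref{multi} because
$\hat h$ is there the average, over the columns of $\z$, of a member of
$l_{\G^n\circ\overline\F}$. In Section~\ref{all}, permissibility of
$l_{\G\circ f}$ makes $l^*_f(\hat P_i)$ measurable. So $\hat P_i$ is a random
element of $\cP$ for the $\sigma$-algebra generated by $l^*_\F$, which is the
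one to which permissibility of $l^*_\F$ refers.

Finally, suppose that only $l^*_\F$ and $l_{\G^n\circ\overline\F}$ are known to
be permissible, as in the literal wording of the thesis. Theorem~\ref{baxter}
still holds, now by Baxter's division of the problem. Apply Theorem~\ref{multi}
with $\alpha/2$ and $\delta/2$, conditionally on $P_1,\dots,P_n$. With
$\beta=\alpha/2$, its conclusion is a pair of inequalities of the form
$(1-\beta)x\le(1+\beta)y+\beta\nu$, and these are preserved on taking infima
over $g_1,\dots,g_n$. So, except with probability $\delta/2$, every
$E^*_\G(f,\z)$ is within $\alpha/2$ of $\frac1n\sum_i l^*_f(P_i)$. The proof of
Lemma~\ref{first}, with $P_i$ in place of $\hat P_i$, puts all these averages
within $\alpha/2$ of $E^*_\G(f,Q)$, again except with probability $\delta/2$.
The triangle inequality finishes the argument.

\section{The Fundamental Theorem of the Thesis}
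\label{fund}

Let $\K$ be a permissible set of functions
$(z_1,\dots,z_n)\mapsto\frac1n\sum_i h_i(z_i)$, with each $h_i$ taking values in
$[0,1]$, and let $m\ge2/(\alpha^2\nu)$. Theorem~B.6 of the thesis bounds the
probability that some member of $\K$ has $d_\nu$ deviation greater than $\alpha$
by
\begin{equation}
\label{claimed}
4\,\C(\alpha\nu/8,\K)\,e^{-\alpha^2\nu nm/8}.
\end{equation}
The capacity is taken in $L^1(P)$ over probability measures $P$ on $Z^n$, so the
absolute value lies outside the average over tasks. With this definition the
bound is false.

Take $\alpha=1/4$, $\nu=1/2$ and $m=64$. Let every task be uniform on a set $Z$
of $128$ points, and let each $h_i$ range over the set $\cH$ of indicators of
$64$-point subsets. Every member of $\K$ has true loss $1/2$, and on every
sample some member has empirical loss $0$. Since $d_\nu(0,1/2)=1/2>\alpha$, the
probability in question is $1$.

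However, the capacity grows only polynomially in $n$, by Maurey's sampling
argument \citep{Pi81}. Put $\ep=\alpha\nu/8=1/64$ and $r=\ep^{-2}$, and fix $P$.
Given a member of $\K$, draw $i_1,\dots,i_r$ independently and uniformly from
$\{1,\dots,n\}$. At each point of $Z^n$, the function
$\frac1r\sum_s h_{i_s}(z_{i_s})$ estimates that member without bias and with
variance at most $1/(4r)$. Some choice of indices therefore gives an $L^1(P)$
error of at most $\ep/2$. There are at most $(n|\cH|)^r$ such approximating
functions. Choosing a member of $\K$ within $\ep/2$ of each, where there is one,
gives an $\ep$-cover. Hence \eqref{claimed} tends to $0$ as $n\to\infty$. The
same example, with the one-element family $H=\{\cH\}$, contradicts Theorems~3.9
and~3.10 of the thesis on general families.

The fault lies in the last equality in the proof of Lemma~B.9 of the thesis. The
exponent $nm$ requires entries of the sample matrix to be exchanged
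individually, and such exchanges do not preserve sums across tasks. The remedy
is to define the capacity by the pseudo-metrics
$\frac1n\sum_i\av{|h_i-h'_i|}{P_i}$. Lemma~\ref{key} needs a cover only on the
doubled sample, and for the points $(i,z_{ij})$ this is a cover in such a
pseudo-metric. Its part (a) therefore gives the corrected Theorems~B.6 and~3.9,
and the last paragraph of Appendix~\ref{meas} then gives the corrected
Theorem~3.10. The bounds for representation learning need no correction, as
Theorems~\ref{main} and~\ref{multi} show.

\end{document}
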